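\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\baut}{\mathcal{B}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\trans}{\mathcal{T}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conf}{\operatorname{Conf}}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}

\title{Model Checking Nondeterministic Parikh Automata\\ over a Fixed Semilinear Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parikh automata are finite automata with increasing counters whose values are compared to a semilinear set. Guha, Jecker, Lehtinen, and Zimmermann proved that model checking against nondeterministic Parikh automata on infinite words is undecidable for safety, reachability, Büchi, and co-Büchi acceptance. We determine, for \emph{every} fixed semilinear set~$C$, which of these four problems are decidable, and the exact degree of the others. Acceptance is synchronous and automata may be incomplete.

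For safety acceptance and $0\in C$, model checking is decidable if $C$ has a monotonicity property that we call tameness, and $\Pi^0_1$-complete otherwise. For the other three conditions, it is decidable if $C$ is recognizable and $\Pi^1_1$-complete otherwise, with one exception: for Büchi acceptance it is $\Pi^1_2$-complete if $C$ contains an affine copy of the equality test. All these criteria are decidable, and solving games is decidable in exactly the same cases as model checking.

Finally, for deterministic reachability and Büchi automata, we show undecidability for one fixed set of dimension two, the least possible dimension.
\end{abstract}

\section{Introduction}

Many requirements on reactive systems compare numbers of events. For instance, a server should never have sent more responses than it has received requests, and the two numbers should agree again and again. Parikh automata, due to Klaedtke and Rueß~\cite{KR}, make such comparisons by adding up vectors along a run and testing the sum for membership in a semilinear set~$C$. In the example, two counters suffice, and the relevant sets are $\{(i,j)\mid i\le j\}$ and $\{(i,j)\mid i=j\}$.

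Guha, Jecker, Lehtinen, and Zimmermann~\cite{GJLZ} equipped Parikh automata with safety, reachability, Büchi, and co-Büchi conditions. Their main result concerns model checking of finite-state systems. It is decidable for deterministic safety and co-Büchi automata, and undecidable for all other types, including all nondeterministic ones. They also showed that games are undecidable for every type. Grobler, Sabellek, and Siebertz~\cite{GSS} and Grobler and Siebertz~\cite{GrS} went on to study further acceptance conditions. This produced new decidable classes of deterministic automata, but universality remained undecidable for the nondeterministic ones.

In these results, $C$ is part of the input. They do not say which constraints are responsible for undecidability, nor how undecidable the problems are. Answers are known for some particular constraints. On finite words, universality is undecidable for a single equality~\cite{Iba} or a single inequality~\cite{Krob}. Halava, Harju, Niskanen, and Potapov~\cite{HHNP} studied integer weighted automata on infinite words under several acceptance conditions; in our terms, they proved in particular that universality of reachability automata is undecidable for one equality. In contrast, a safety automaton whose constraint is a conjunction of linear inequalities is a Petri net, and trace inclusion of a finite system in a Petri net is decidable~\cite{JEM}.

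Here, we settle the question for all semilinear sets and all four types of nondeterministic automata, see Table~\ref{table} and Theorem~\ref{thm:mc}. The answer depends on three decidable properties of~$C$. Informally, $C$ is \emph{recognizable} if a finite automaton can keep track of membership in it. It \emph{embeds equality} if some affine substitution turns it into the test $i=j$. It is \emph{tame} if, far enough from the origin, a path inside $C$ can be shifted along the periods of $C$ without leaving it. The classification carries over to the decidability of games (Theorem~\ref{thm:games}).

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Acceptance & Condition on $C$ & Universality and model checking\\
\midrule
safety & tame, or $0\notin C$ & decidable\\
 & otherwise & $\Pi^0_1$-complete\\
\midrule
reachability, co-Büchi & recognizable & decidable\\
 & otherwise & $\Pi^1_1$-complete\\
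\midrule
Büchi & recognizable & decidable\\
 & embeds equality & $\Pi^1_2$-complete\\
 & otherwise & $\Pi^1_1$-complete\\
\bottomrule
\end{tabular}
\caption{Nondeterministic, possibly incomplete Parikh automata with synchronous acceptance over a fixed semilinear set $C$.}
\label{table}
\end{table}

Two arguments form the core of the proof. For safety, we show that every semilinear set either carries well-quasi-orders compatible with staying inside it, or allows to implement a counter with a final zero test (Lemma~\ref{lem:tame}). For Büchi acceptance, we show that unless $C$ embeds equality, every accepted word has an accepting run that is computable from the word (Theorem~\ref{thm:expr}).

Several ingredients come from earlier work. Classifying a verification problem by a fixed semilinear set was proposed by Shakiba, Sinclair-Banks, and Zetzsche~\cite{SSZ}, who obtained $\mathrm{AC}^1$ versus NP dichotomies for reachability with one counter. Once a well-quasi-order is available, our algorithm is the one used for Petri nets~\cite{JEM}. Our lower bounds follow the method of accepting invalid computations~\cite{BB,Iba}. Finkel~\cite{Fin} proved $\Pi^1_2$-completeness of universality for Büchi one-counter automata, and Finkel and Skrzypczak~\cite{FS} exhibited non-Borel Petri net languages. In both of those models counters can disable transitions, which they cannot do in a Büchi Parikh automaton.

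Two undecidable cases of the model-checking theorem of~\cite{GJLZ} concern deterministic automata, namely reachability and Büchi acceptance. We do not classify all sets for these. However, we lower the number of counters from at least six to the optimal value of two, with a single fixed set (Theorem~\ref{thm:det}).

The reductions from two-counter machines are collected in the appendix.

\section{Definitions}

We write $\N$ for the nonnegative integers. Vectors are ordered componentwise, $\|v\|$ is the maximum norm of $v$, $\supp(v)$ is its set of nonzero coordinates, and $e_i$ is the $i$-th unit vector. For the arithmetical and analytical hierarchies we refer to~\cite{Rog}. Completeness is with respect to many-one reductions.

\subparagraph*{Semilinear Sets}
A \emph{linear} set has the form $b+\N s_1+\dots+\N s_l$ with \emph{base} $b\in\N^d$ and \emph{periods} $s_i\in\N^d$. A \emph{semilinear} set is a finite union of linear sets, its \emph{components}. We call a subset of $\Z^d$ \emph{definable} if it is definable in Presburger arithmetic. The following facts are classical, see~\cite{GS}.

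\begin{proposition}
Presburger arithmetic is decidable, and a subset of $\N^d$ is semilinear if and only if it is definable. Every definable set has a \emph{description}, i.e., it is given by a Boolean combination of inequalities $\lambda(x)\ge c$ and congruences $\lambda(x)\equiv c \pmod m$, with integer linear forms $\lambda$, integers $c$, and one modulus $m\ge1$. All translations are effective.
\end{proposition}

Throughout, $C\subseteq\N^d$ is semilinear. We fix a description of $C$ as a subset of $\Z^d$ in which all inequalities $x_i\ge0$ occur. Its modulus is $m$, and $\Lambda$ is the set of forms in its inequalities. For $p\in m\N^d$, let
\[
C_p=\{x\in\Z^d\mid x+\ell p\in C\text{ for all sufficiently large }\ell\}.
\]

\begin{remark}\label{rem:basic}\hfill
\begin{enumerate}
\item\label{rem:limit} A description of $C_p$ is obtained by replacing each inequality $\lambda(x)\ge c$ by true if $\lambda(p)>0$, and by false if $\lambda(p)<0$. Thus, there are only finitely many sets $C_p$. Also, there is a constant $\kappa$ such that $x+\ell p\in C$ is equivalent to $x\in C_p$ whenever $\ell\ge\kappa(\|x\|+1)$.
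\item\label{rem:ray} Let $t\in\N^d$. If a semilinear set contains, for every $k$, a vector $v\ge kt$, then it contains a ray $v+\N p$ with $p\in m\N^d$ and $\supp(t)\subseteq\supp(p)$. Indeed, one of its components satisfies the hypothesis, and we can take its base and $m$ times the sum of its periods.
\end{enumerate}
\end{remark}

\subparagraph*{Parikh Automata}
A \emph{Parikh automaton over $C$} is a pair $(\aut,C)$, where $\aut=(Q,\Sigma\times D,q_I,\Delta,F)$ is a nondeterministic finite automaton and $D\subseteq\N^d$ is finite. A \emph{run} on a finite or infinite word $w_0w_1\cdots$ over $\Sigma$ is a sequence of transitions $(q_n,(w_n,u_n),q_{n+1})$ with $q_0=q_I$, one for each letter. Its \emph{configuration} at position $n$ is $(q_n,v_n)$, where $v_n=u_0+\dots+u_{n-1}$. Position $n\ge0$ is a \emph{hit} if $q_n\in F$ and $v_n\in C$. An infinite run is accepting
\begin{itemize}
\item for a safety automaton (SPA) if all positions are hits,
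\item for a reachability automaton (RPA) if some position is a hit,
\item for a Büchi automaton (BPA) if infinitely many positions are hits, and
\item for a co-Büchi automaton (CPA) if almost all positions are hits.
\end{itemize}
The language $L(\aut,C)\subseteq\Sigma^\omega$ consists of the words having an accepting run. These are the synchronous conditions of~\cite{GJLZ}. As in the decision problems studied there, automata need not be \emph{complete}, i.e., a state may lack transitions for some letters. An automaton is \emph{deterministic} if each state has at most one transition for each letter of $\Sigma$.

Each of the four classes over $C$ is closed under union. Take the disjoint union of the two automata and add a fresh initial state with copies of the transitions of both initial states. For safety, discard an automaton whose initial position is not a hit, and make the fresh state accepting. For reachability, first replace an automaton whose initial position is a hit by its copy with only zero vectors and only accepting states.

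\subparagraph*{Decision Problems}
A \emph{transition system} $\trans$ is a finite graph with an initial state and edges labeled by $\Sigma$, and $L(\trans)$ is the set of labels of its infinite initial paths. \emph{Model checking} over $C$ asks, given $\trans$ and $\aut$, whether $L(\trans)\subseteq L(\aut,C)$. \emph{Universality} is the special case $L(\trans)=\Sigma^\omega$. The alphabet is part of the input, but $C$ is not.

\section{Properties of Semilinear Sets}

This section introduces the three properties appearing in Table~\ref{table} and proves them decidable.
\begin{itemize}
\item $C$ is \emph{recognizable} if there is a $k\ge1$ such that, for all $i$ and all $v\in\N^d$ whose $i$-th entry is at least $k$, we have $v\in C$ if and only if $v+ke_i\in C$.

\item $C$ \emph{embeds} a set $X\subseteq\Z$ if there are $b,p^+,p^-\in\N^d$ such that, for all $i,j\in\N$,
\[
b+ip^++jp^-\in C\iff i-j\in X.
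\]
We use the sets $X_==\{0\}$, $X_{\neq}=\Z\setminus\{0\}$, and $X_\le=\{n\mid n\le0\}$, and say that $C$ \emph{embeds equality} if it embeds $X_=$.

\item A vector $s\in\N^d$ is \emph{stable} if for every $u\in\N^d$ there is a $k\in\N$ such that all $v\ge ks$ satisfy
\begin{equation}\label{eq:stable}
v+\N s\subseteq C\ \text{ and }\ v+u\in C\quad\Longrightarrow\quad v+u+s\in C.
\end{equation}
$C$ is \emph{tame} if it is a finite union of linear sets all of whose periods are stable.
\end{itemize}

\begin{example}
A vector $s$ with $C+s\subseteq C$ is stable. Hence, linear sets are tame, and so are solution sets of conjunctions of inequalities and congruences.
\begin{enumerate}
\item $\{(i,j)\mid i=j\}$ is tame and embeds equality.
\item $\{(i,j)\mid i\le j\}$ is tame and not recognizable. It does not embed equality: if it contains $b$, but neither $b+p^+$ nor $b+p^-$, then it does not contain $b+p^++p^-$.
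\item $\N(1,1)\cup\N(1,2)$ is tame, since far from the origin a fixed vector $u$ cannot lead from one ray to the other.
\item $\{(i,j)\mid i\ne j\}\cup\{(0,0)\}$ is not tame. This follows from Lemma~\ref{lem:tame} below, with $b=(1,0)$, $p^+=(2,0)$, $p^-=u=(0,2)$, $r=(0,1)$, and $\alpha=\alpha'=1$.
\end{enumerate}
\end{example}

To analyze a set, we move far out in one direction $p$ and then look along a second direction $t$. A \emph{probe} is a triple $(x,p,t)$ with $x,p\in\N^d$, $t\in\Z^d$, and $\supp(t)\subseteq\supp(p)$. We identify truth values with $0$ and $1$.

\begin{lemma}\label{lem:sig}
Let $E\subseteq\Z^d$ be definable and let $(x,p,t)$ be a probe. There is a unique triple $(\alpha,\beta,\gamma)\in\{0,1\}^3$, the \emph{signature} of the probe in $E$, for which there are $M\ge1$ and $K>\|t\|$ with the following property. For all multiples $\ell,n$ of $M$ with $\ell\ge K(|n|+1)$, the truth value of $x+\ell p+nt\in E$ is $\alpha$ if $n<0$, $\beta$ if $n=0$, and $\gamma$ if $n>0$. The set of probes with a given signature is effectively definable.

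Moreover, the vectors
\begin{equation}\label{eq:vectors}
b=x+KMp,\qquad p^+=KMp+Mt,\qquad p^-=KMp-Mt
\end{equation}
are in $\N^d$, and for $i,j\in\N$ the truth value of $b+ip^++jp^-\in E$ is $\alpha$ if $i<j$, $\beta$ if $i=j$, and $\gamma$ if $i>j$.
\end{lemma}

\begin{proof}
Take a description of $E$. Let $M$ be a multiple of its modulus that exceeds $|\lambda(x)-c|$ for all its inequalities. Let $K$ exceed these numbers, all $|\lambda(t)|$, and $\|t\|$. At $x+\ell p+nt$, each congruence has the same value as at $x$. An inequality fails there if and only if the list
\begin{equation}\label{eq:lex}
\lambda(p),\quad n\lambda(t),\quad \lambda(x)-c
\end{equation}
has a nonzero entry and the first such entry is negative. This depends only on the probe and the sign of $n$, and it is definable. The property persists when $M$ is replaced by a multiple and $K$ is increased, which gives uniqueness. For the last claim, note that $b+ip^++jp^-=x+KM(i+j+1)p+M(i-j)t$.
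\end{proof}

\begin{lemma}\label{lem:embed}\hfill
\begin{enumerate}
\item\label{lem:embed:eq} $C$ embeds equality if and only if some probe has signature $(0,1,0)$ in $C$.
\item\label{lem:embed:rec} $C$ is not recognizable if and only if some probe has a signature with $\beta\neq\gamma$ in $C$. In this case, $C$ embeds $X_=$, $X_{\neq}$, or $X_\le$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{lem:embed:eq}.) Such a probe yields an embedding by~\eqref{eq:vectors}. Conversely, an embedding yields the probe $(b,p^++p^-,p^+-p^-)$.

\ref{lem:embed:rec}.) Let $C$ be recognizable with constant $k$. If $k$ divides $n$ and $\ell$ is large, then $x+\ell p+nt$ and $x+\ell p$ differ only in large entries and only by multiples of $k$. Hence, $\beta=\gamma$ for all probes.

Now, let $C$ not be recognizable. Then there is an $i$ such that, for $t=me_i$, membership of $v$ and of $v+t$ in $C$ differs for vectors $v\in\N^d$ with arbitrarily large $i$-th entry; otherwise, a large multiple of $m$ would witness recognizability. So, Remark~\ref{rem:basic}.\ref{rem:ray} yields a ray $x+\N p$ with $\supp(t)\subseteq\supp(p)$ inside $\{v\in C\mid v+t\notin C\}$ or inside $\{v\in\N^d\setminus C\mid v+t\in C\}$. The signatures of $(x,p,t)$ and $(x+t,p,t)$ differ in $\beta$. They agree in $\gamma$, by~\eqref{eq:lex} and since $t\in m\Z^d$. Hence, one of them has $\beta\ne\gamma$.

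The signatures $(0,1,0)$, $(1,0,1)$, and $(1,1,0)$ give embeddings of $X_=$, $X_{\neq}$, and $X_\le$ by~\eqref{eq:vectors}. For $(0,0,1)$, the vectors $b+p^+,p^-,p^+$, in this order, embed $X_\le$.
\end{proof}

Next, we characterize tameness. A finite or infinite sequence $u_1u_2\cdots$ of vectors is \emph{safe from} $v$ if $v+u_1+\dots+u_n\in C$ for all $n\ge0$ up to its length. An \emph{obstruction} consists of $b,p^+,p^-,u,r\in\N^d$ and $\alpha,\alpha'\in\{0,1\}$ such that the vectors $x_{ij}=b+ip^++jp^-$ satisfy, for all $i,j\in\N$,
\begin{align}
x_{ij}\in C&\iff i\ge j\text{ or }\alpha=1,\label{eq:o1}\\
x_{ij}+u+\N r\subseteq C&\iff i=j\text{ or }(i<j\text{ and }\alpha'=1).\label{eq:o2}
\end{align}
Thus, $i-j$ is a counter that can safely take all nonnegative values, and the infinite sequence $ur^\omega$ tests such a value for zero.

\begin{lemma}\label{lem:tame}
The following are equivalent.
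\begin{enumerate}
\item\label{t1} $C$ is tame.
\item\label{t2} For every finite $D\subseteq\N^d$, one can compute a decidable well-quasi-order $\sqsubseteq$ on $C$ such that, whenever $v\sqsubseteq v'$, every sequence over $D$ that is safe from $v$ is safe from $v'$.
\item\label{t3} $C$ has no obstruction.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{t1}.\ $\Rightarrow$ \ref{t2}.) Write $C$ as a union of linear sets with stable periods. Search for a $k$ that satisfies~\eqref{eq:stable} for all these periods $s$ and all $u\in D$. Split each component by specifying, for each period, either an exact coefficient below $k$ or that the coefficient is at least $k$. Afterwards, every element $v$ and every period $s$ of a component satisfy
\begin{equation}\label{eq:inv}
v\ge ks\quad\text{and}\quad v+\N s\subseteq C.
\end{equation}
If $v$ satisfies~\eqref{eq:inv}, $u\in D$, and $v+u\in C$, then so does $v+u$: apply~\eqref{eq:stable} to $v,v+s,v+2s,\dots$ in turn. Hence, \eqref{eq:inv} is invariant along safe sequences over $D$, and each such sequence that is safe from $v$ is safe from $v+s$.

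Now, assign to each $v\in C$ the first pair of a component and a coefficient vector that represents it, in some effective enumeration. Let $v\sqsubseteq v'$ if the components agree and the coefficient vector of $v$ is at most that of $v'$. This is a well-quasi-order by Dickson's Lemma. If $v\sqsubseteq v'$, then $v'$ arises from $v$ by adding periods of their component one at a time, and each addition preserves safe sequences.

\ref{t2}.\ $\Rightarrow$ \ref{t3}.) Given an obstruction, let $D=\{p^-,u,r\}$. All $x_{i0}$ are in $C$, so $x_{i0}\sqsubseteq x_{i'0}$ for some $i<i'$. But the sequence $(p^-)^i\,u\,r^\omega$ is safe from $x_{i0}$ and not from $x_{i'0}$.

\ref{t3}.\ $\Rightarrow$ \ref{t1}.) Assume that $C$ is not tame. By splitting coefficients into residue classes, the periods of a semilinear set can be replaced by arbitrary positive multiples. Hence, there is a $t\in\N^d$ such that $ft$ is not stable for any $f\ge1$. So, for each $f$ there is a $u_f\in\N^d$ such that the semilinear set
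\[
\{v\in\N^d\mid v+\N ft\subseteq C,\ \ v+u_f\in C,\ \ v+u_f+ft\notin C\}
\]
contains a vector $v\ge kt$ for every $k$. By Remark~\ref{rem:basic}.\ref{rem:ray}, it contains a ray $v_f+\N p_f$ with $p_f\in m\N^d$ and $\supp(t)\subseteq\supp(p_f)$. The vector $x_f=v_f+u_f$ then satisfies $x_f\in C_{p_f}$ and $x_f+ft\notin C_{p_f}$.

So far, each $f$ has its own witness. We combine them into a single one. By Remark~\ref{rem:basic}.\ref{rem:limit}, there is a set $C'$ such that $C_{p_f}=C'$ for infinitely many factorials $f$. Some component of the semilinear set
\[
\{(x,n)\in\N^{d}\times\N\mid x\in C'\text{ and }x+nt\notin C'\}
\]
contains $(x_f,f)$ for infinitely many of these factorials. This component has a period $(r_0,a)$ with $a>0$. Fix one of the latter factorials $f$ that is divisible by $a$, and write $v,u,p,x$ for $v_f,u_f,p_f,x_f$. For all $k\in\N$, we have $x+kr_0\in C_p$ and $x+kr_0+(f+ka)t\notin C_p$. Therefore, the inclusion
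\begin{equation}\label{eq:raytest}
x+nt+\N r_0\subseteq C_p
\end{equation}
holds for $n=0$ and fails for every positive multiple $n$ of $f$.

It remains to pass from $C_p$ to $C$. By Remark~\ref{rem:basic}.\ref{rem:limit}, there is a $K_0$ such that, for all $k,n\in\N$ and $\ell\ge K_0(k+n+1)$,
\[
x+nt+kr_0+\ell p\in C\iff x+nt+kr_0\in C_p.
\]
Let $r=r_0+K_0p$ and $E=\{x'\in\Z^d\mid x'+\N r\subseteq C\}$, which is definable. For $n\in\N$ and $\ell\ge K_0(n+1)$, the vector $x+\ell p+nt$ is in $E$ if and only if~\eqref{eq:raytest} holds. So, $(x,p,t)$ has a signature of the form $(\alpha',1,0)$ in $E$. As $v+\N p+\N ft\subseteq C$, the probe $(v,p,t)$ has a signature of the form $(\alpha,1,1)$ in $C$. Apply~\eqref{eq:vectors} to both probes with common constants $M$ and $K$. This gives the same vectors $p^+$ and $p^-$, and the bases $b=v+KMp$ for $C$ and $b+u$ for $E$. Thus, \eqref{eq:o1} and~\eqref{eq:o2} hold.
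\end{proof}

\begin{corollary}\label{cor:criteria}
Given a semilinear set, one can decide whether it is recognizable, whether it embeds equality, and whether it is tame.
\end{corollary}

\begin{proof}
The first two properties are Presburger sentences by Lemmas~\ref{lem:sig} and~\ref{lem:embed} (decidability of the first is due to Ginsburg and Spanier~\cite{GSb}). For the third, search in parallel for a representation with stable periods and for an obstruction. Each candidate is verified by a Presburger sentence, and exactly one search succeeds by Lemma~\ref{lem:tame}.
\end{proof}

\section{Expressiveness}

We now relate the properties of $C$ to the languages accepted over it. The main point is that embedding equality is precisely what allows a BPA to search for an infinite branch in a tree.

A \emph{tree} is a prefix-closed set $T\subseteq\N^*$. Fix a computable enumeration $\sigma_0,\sigma_1,\dots$ of $\N^*$ without repetitions such that $\sigma_0$ is the root and, for $i\ge1$, the parent of $\sigma_i$ has an index $\pi(i)<i$. Let $c_i=(i+2)!$. We encode $T$ by the word $w_T=y_1y_2\cdots$ over $\{\langle,\rangle,\ominus,\oplus,\#,\square\}$, where $y_i$ is the \emph{block} $\langle\,\ominus^{c_{\pi(i)}}\,\#\,\oplus^{c_i}\,\rangle$ if $\sigma_i\in T$, and $y_i=\square$ otherwise.

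\begin{theorem}\label{thm:expr}\hfill
\begin{enumerate}
\item\label{e1} If $C$ is recognizable, then every SPA, RPA, BPA, and CPA over $C$ accepts an effectively $\omega$-regular language.
\item\label{e2} If $C$ embeds equality, then there is a BPA $(\baut,C)$ that, for all trees $T$, accepts $w_T$ if and only if $T$ has an infinite branch.
\item\label{e3} If $C$ does not embed equality, then every word $w$ accepted by a BPA over $C$ has an accepting run that is computable with oracle $w$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{e1}.) Let $k$ witness recognizability. A finite automaton detects hits by storing each counter exactly while it is below $k$, and modulo $k$ afterwards.

\ref{e2}.) Let $b,p^+,p^-$ embed $X_=$. At each letter $\langle$, the automaton chooses whether to select the block. In a selected block, it adds $p^-$ for each $\ominus$ and $p^+$ for each $\oplus$, and it is in an accepting state right after the $\#$. No other state is accepting and nothing else is added, except that the first transition adds $b+c_0p^+$.

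Consider a run selecting the blocks $i_1<i_2<\cdots$, and let $i_0=0$. There is a hit in block $i_k$ if and only if
\[
\sum\nolimits_{j=1}^k c_{i_{j-1}}=\sum\nolimits_{j=1}^k c_{\pi(i_j)}.
\]
This holds if $\pi(i_j)=i_{j-1}$ for all $j\le k$. Otherwise, take the largest $j\le k$ violating this, cancel the terms after the $j$-th, and let $n=i_{j-1}$. Each side now has $j\le n+1$ terms. If $\pi(i_j)>n$, then the left side is at most $(n+1)c_n<c_{n+1}$, and the right side is at least $c_{n+1}$. If $\pi(i_j)<n$, then all indices on the right are below $n$, so the right side is at most $(n+1)c_{n-1}<c_n$, and the left side is at least $c_n$. In both cases there is no hit. Hence, the run is accepting if and only if $\sigma_{i_0},\sigma_{i_1},\dots$ is an infinite branch of $T$.

\ref{e3}.) We choose an accepting run with an extremal property, show that it is eventually optimal in a locally checkable sense, and then compute another accepting run that shadows it.

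\emph{Choosing a run.} A \emph{witness} consists of a run $\rho$ on $w$, with configurations $(q_n,v_n)$, and an infinite set $H$ of its hits such that, along $H$, the vector $v_n$ is constant modulo $m$ and each $\lambda(v_n)$ with $\lambda\in\Lambda$ is constant or tends to $+\infty$ or to $-\infty$. Every accepting run yields a witness. Fix a witness whose set $\Lambda_0\subseteq\Lambda$ of constant forms has minimal size.

Let $n_0=\min H$, $x=v_{n_0}$, and $p=v_n-x\in m\N^d$, where $n\in H$ is so large that $\lambda(p)$ has the sign of the limit of $\lambda$ for all $\lambda\in\Lambda\setminus\Lambda_0$. The forms in $\Lambda_0$ vanish on $p$. By Remark~\ref{rem:basic}.\ref{rem:limit}, every $\delta\in\Z^d$ satisfies
\begin{equation}\label{eq:shift}
v_n+\delta\in C\iff x+\delta\in C_p\qquad\text{for almost all }n\in H.
\end{equation}
Since $\Lambda$ contains the coordinates, the counters outside $\supp(p)$ do not change after position $n_0$.

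Let $M$ be a multiple of $m$ exceeding $|\lambda(x)-c|$ for all inequalities of the description, and let $U=\{\delta\in M\Z^d\mid\supp(\delta)\subseteq\supp(p)\}$. The \emph{profile} of $\delta\in U$ is the list of the signs of $\lambda(\delta)$ for $\lambda\in\Lambda_0$. We call $\delta$ \emph{null} if its profile is zero, \emph{good} if $x+\delta\in C_p$, and \emph{bad} otherwise. By the choice of $M$, being good depends only on the profile. Null vectors are good, by~\eqref{eq:shift} for $\delta=0$. Furthermore,
\begin{equation}\label{eq:antisym}
\delta\text{ and }-\delta\text{ are never both bad},
\end{equation}
as the probe $(x,p,\delta)$ would otherwise have signature $(0,1,0)$, contrary to Lemma~\ref{lem:embed}.\ref{lem:embed:eq}.

Consider the graph whose vertices on level $n\ge n_0$ are the triples $(n,q,\nu)$ with $q\in Q$ and $\nu\in(\Z/M\Z)^d$. Each transition $(q,(w_n,u),q')$ with $\supp(u)\subseteq\supp(p)$ gives edges of weight $u$ from $(n,q,\nu)$ to $(n+1,q',\nu+u)$. The weights of two paths with the same endpoints differ by an element of $U$. The run $\rho$ traces a path $z_{n_0}z_{n_0+1}\cdots$ with $z_n=(n,q_n,v_n\bmod M)$. A \emph{detour} is a path from some $z_i$ to some $z_j$, and its \emph{gain} is its weight minus $v_j-v_i$.

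\emph{Late detours have null or bad gain.} Assume that detours with good, non-null gain start arbitrarily late. We may assume that their gains all have the same profile. Then, nonempty sums of these gains have this profile as well, and are good. We insert infinitely many of the detours into $\rho$. Suppose that $k$ have been inserted, with total gain $\delta_k$. Using~\eqref{eq:shift}, pick $h_k\in H$ beyond them such that $v_{h_k}+\delta_k\in C$ and $|\lambda(v_{h_k})|\ge|\lambda(\delta_k)|+k$ for all $\lambda\in\Lambda\setminus\Lambda_0$. Choose the next detour to start after $h_k$.

The resulting run has hits $h_1,h_2,\dots$, along which the counters are constant modulo $m$. The forms outside $\Lambda_0$ still tend to $+\infty$ or $-\infty$. So do the forms in $\Lambda_0$ on which the profile is nonzero, and there is at least one. The remaining forms are constant. This contradicts the minimality of $\Lambda_0$. Hence, we can fix an $i\ge n_0$ such that every detour from $z_i$ has null or bad gain.

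\emph{Optimal paths.} Call a path from $z_i$ to a vertex $z$ \emph{optimal} if subtracting its weight from the weight of any path from $z_i$ to $z$ gives a null or bad vector. All segments of $\rho$ starting in $z_i$ are optimal. By~\eqref{eq:antisym}, the weights of two optimal paths to $z$ differ by a null vector. Conversely, a path to $z$ is optimal if its weight differs from that of an optimal one by a null vector. So, if an edge extends some optimal path to an optimal path, then it does so for every optimal path to its source. We call such edges \emph{tight}. Tightness is decidable with oracle $w$, the edges of $\rho$ from $z_i$ on are tight, and every path of tight edges from $z_i$ is optimal.

For $n\ge i$, let $B_n$ be the set of vertices on level $n$ from which a possibly empty tight path leads to some $z_j$. Then, $B_n$ is the set of tight predecessors of $B_{n+1}$. The finite sequences $(B'_i,\dots,B'_n)$ of sets of vertices obeying this recurrence form a tree that is computable from $w$. Each is determined by its last entry, so there are at most $2^{|Q|M^d}$ of each length. Hence, the tree has finitely many infinite branches, and some node of the branch $(B_n)_{n\ge i}$ lies on no other one. Given that node, the branch is computable from $w$: by K\H{o}nig's Lemma, all children but one of the current node have finite subtrees, which a search detects.

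\emph{Computing an accepting run.} Start with the first $i$ transitions of $\rho$. Then, repeatedly search for a nonempty extension by tight edges that ends in some $B_n$ with a hit. Such an extension always exists. Indeed, from the current vertex we can reach some $z_j$ by tight edges and then follow $\rho$. By optimality, the counter values at all positions $n\ge j$ are then $v_n+\delta$ for one null vector $\delta$, so almost all $n\in H$ are hits by~\eqref{eq:shift}. The procedure yields an accepting run, and it uses only $w$ and finitely many constants.
\end{proof}

Under the hypothesis of Item~\ref{e3}, a word $w$ is accepted if and only if some oracle machine computes an accepting run from $w$. This is an arithmetical property of $w$ and the automaton. On the other hand, $T\mapsto w_T$ is continuous, and the set of trees with an infinite branch is not Borel.

\begin{corollary}
All BPA over $C$ accept Borel languages if and only if $C$ does not embed equality.
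\end{corollary}

\section{Decision Problems}

We are ready to establish Table~\ref{table}. Lower bounds are shown for universality and upper bounds for model checking.

\subsection{Universality}

An embedding or an obstruction lets an automaton compare two numbers written in unary. This suffices to detect errors in computations of two-counter machines. The next two theorems are proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:univ}\hfill
\begin{enumerate}
\item\label{u1} If $0\in C$ and $C$ is not tame, then universality of SPA over $C$ is $\Pi^0_1$-hard.
\item\label{u2} If $C$ is not recognizable, then universality is $\Pi^1_1$-hard for RPA, for BPA, and for CPA over $C$.
\item\label{u3} If $C$ embeds equality, then universality of BPA over $C$ is $\Pi^1_2$-hard.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:det}
There is a semilinear set $C^*\subseteq\N^2$ over which universality, and hence model checking, is undecidable both for complete deterministic RPA and for complete deterministic BPA.
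\end{theorem}

Dimension two is optimal: semilinear subsets of $\N$ are ultimately periodic, hence recognizable, so Theorem~\ref{thm:expr}.\ref{e1} applies to them.

\subsection{Model Checking}

The following is our main result. By Corollary~\ref{cor:criteria}, one can decide which of its cases applies.

\begin{theorem}\label{thm:mc}
Let $C\subseteq\N^d$ be semilinear. The following holds for model checking, and also for universality, of nondeterministic, possibly incomplete automata over $C$.
\begin{enumerate}
\item\label{m1} For SPA, the problem is decidable if $C$ is tame or $0\notin C$, and $\Pi^0_1$-complete otherwise.
\item\label{m2} For RPA and for CPA, it is decidable if $C$ is recognizable, and $\Pi^1_1$-complete otherwise.
\item\label{m3} For BPA, it is decidable if $C$ is recognizable, $\Pi^1_2$-complete if $C$ embeds equality, and $\Pi^1_1$-complete otherwise.
\end{enumerate}
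\end{theorem}

\begin{proof}
Theorem~\ref{thm:univ} provides all lower bounds.

\ref{m1}.) Remove the states of $\trans$ in which no infinite path starts. If the initial state is removed, the inclusion holds. For a finite word $y$, let $\conf(y)$ be the finite set of configurations reached by runs on $y$ all of whose positions are hits. By K\H{o}nig's Lemma, an infinite word is accepted if and only if $\conf(y)\neq\emptyset$ for all its prefixes $y$. So, the inclusion fails if and only if $\trans$ has a \emph{counterexample}, i.e., a finite initial path whose label $y$ has $\conf(y)=\emptyset$. This gives membership in $\Pi^0_1$. If $0\notin C$, the empty path is a counterexample.

Let $C$ be tame, and let $\sqsubseteq$ be given by Lemma~\ref{lem:tame} for the vectors of $\aut$. For finite sets $S,S'\subseteq Q\times C$, write $S\sqsubseteq S'$ if for each $(q,v)\in S$ there is a $(q,v')\in S'$ with $v\sqsubseteq v'$. This is a decidable well-quasi-order by Higman's Lemma, and for all finite words $y,y',z$,
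\begin{equation}\label{eq:mono}
\conf(y)\sqsubseteq\conf(y')\ \text{ and }\ \conf(y'z)=\emptyset\quad\Longrightarrow\quad\conf(yz)=\emptyset.
\end{equation}
Explore the initial paths of $\trans$. Do not extend a path, say with label $y'$, if it has a proper prefix that ends in the same state and whose label $y$ satisfies $\conf(y)\sqsubseteq\conf(y')$. The explored tree is finitely branching and has no infinite branch, so it is finite. It contains every shortest counterexample, since otherwise~\eqref{eq:mono} would allow us to delete a cycle from that counterexample.

\ref{m2}.) and \ref{m3}.) For recognizable $C$, Theorem~\ref{thm:expr}.\ref{e1} reduces the problem to inclusion of $\omega$-regular languages. In general, model checking states that for every $w\in L(\trans)$ there is an accepting run. So, it is in $\Pi^1_2$, and it is in $\Pi^1_1$ whenever acceptance is an arithmetical property of $w$ and $\aut$. We have noted the latter for BPA if $C$ does not embed equality. For the other two types, it follows from K\H{o}nig's Lemma. An RPA accepts $w$ if and only if some finite run on a prefix of $w$ has a hit and has extensions along $w$ of every length. A CPA accepts $w$ if and only if some finite run on a prefix of $w$ has extensions along $w$ of every length in which all new positions are hits.
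\end{proof}

\subsection{Infinite Games}

A language $L\subseteq(\Sigma_1\times\Sigma_2)^\omega$ defines a game with infinitely many rounds. In each, Player~1 picks a letter of $\Sigma_1$ and then Player~2 picks a letter of $\Sigma_2$. Solving the game means deciding whether Player~2 has a strategy that forces the resulting word into $L$.

\begin{theorem}\label{thm:games}
For every semilinear $C$ and each of the four types of nondeterministic automata over $C$, solving games is decidable if and only if model checking is decidable.
\end{theorem}

\begin{proof}
As observed in~\cite{GJLZ}, universality is the case $|\Sigma_2|=1$, which settles the undecidable cases. If $C$ is recognizable, the game is $\omega$-regular and can be solved~\cite{BL}. If $0\notin C$, every SPA has an empty language.

It remains to consider SPA over a tame set. The \emph{rank} of a finite play $y$ is the least number of further rounds within which Player~1 can force $\conf$ to become empty, and $\infty$ if there is none. As the alphabets are finite, Player~2 can keep an infinite rank infinite. So, she wins if and only if the empty play has infinite rank. By~\eqref{eq:mono}, $\conf(y)\sqsubseteq\conf(y')$ implies that the rank of $y$ is at most that of $y'$.

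Stop a play $y'$ with a win for Player~1 if $\conf(y')=\emptyset$, and otherwise with a win for Player~2 if $\conf(y)\sqsubseteq\conf(y')$ for a proper prefix $y$. The resulting game tree is finite and computable. If Player~1 wins on it, the initial rank is finite. Conversely, if the initial rank is finite, he wins on it by decreasing the rank in every round, as this excludes the second kind of stop.
\end{proof}

\section{Conclusion}

We have replaced the undecidability of model checking against nondeterministic Parikh automata by an effective classification of all semilinear sets. The acceptance conditions behave quite differently over the same set. Over $\{(i,j)\mid i=j\}$, for example, the problem is decidable for safety, $\Pi^1_1$-complete for co-Büchi, and $\Pi^1_2$-complete for Büchi acceptance.

Some questions remain. For deterministic RPA and BPA, we know the least dimension causing undecidability, but not which sets cause it. Our lower bound for nondeterministic RPA uses incompleteness; for complete RPA, model checking is in $\Sigma^0_1$ by K\H{o}nig's Lemma, and we leave their classification open. Finally, we have not analyzed the complexity of the tame case. No primitive recursive bound holds in general, since SPA over $\{(i,j)\mid i\le j\}$ are one-counter nets, whose trace universality is Ackermann-complete~\cite{HT}.

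\appendix
\section{Reductions from Two-counter Machines}\label{app}

A \emph{two-counter machine} $\mach$ has finitely many states, one of them initial, and a finite set $\Theta$ of transitions. Each transition has a source, a target, a guard stating for each counter whether it is zero or positive, and an update in $\{-1,0,1\}^2$ that does not decrement a zero counter. Unless stated otherwise, computations start in the initial state with both counters zero. The machine is \emph{deterministic} if source and guard determine the transition, and it \emph{halts} when no transition applies.

\begin{proposition}\label{prop:machines}\hfill
\begin{enumerate}
\item Whether a deterministic machine halts, and whether it reaches a given non-initial state, are $\Sigma^0_1$-hard problems~\cite{Min}.
\item Given a machine with a set of marked transitions, call a computation \emph{recurring} if it takes marked transitions infinitely often. The existence of a recurring computation is $\Sigma^1_1$-hard~\cite{AH}.
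\item It is undecidable whether a deterministic machine halts from all configurations~\cite{BBKPT}.
\end{enumerate}
\end{proposition}

Consider a finite or infinite sequence of segments $\la^{i_0}\lb^{j_0}\theta_0\ \la^{i_1}\lb^{j_1}\theta_1\cdots$ with $\theta_n\in\Theta$. It is \emph{well-formed} if $i_0=j_0=0$, the $\theta_n$ form a path from the initial state, and each $(i_n,j_n)$ satisfies the guard of $\theta_n$. The finite well-formed words form a regular language. An \emph{error} is a pair of consecutive segments such that $(i_{n+1},j_{n+1})-(i_n,j_n)$ is not the update of $\theta_n$. The well-formed words without errors are the \emph{codes} of computations.

\begin{lemma}\label{lem:error}
Given $\mach$ and $X\in\{X_=,X_{\neq},X_\le\}$, one can construct a finite automaton $\err$ with integer weights such that a word has an accepting run with total weight in $X$ if and only if it is in $(\la^*\lb^*\Theta)^*$ and has an error. For $X_=$, all partial sums of such a run are nonnegative.
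\end{lemma}

\begin{proof}
The automaton checks the format, and guesses two consecutive segments and a counter, say the first one. Give weight $1$ to each $\la$ of the first segment, the update of that counter to the transition ending this segment, and weight $-1$ to each $\la$ of the second segment. The total $z$ is nonzero if and only if the guess exposes an error. This settles $X_{\neq}$. For $X_\le$, the automaton guesses whether to negate all weights, and adds $1$ once, obtaining $1+z$ or $1-z$. For $X_=$, it guesses a sign and replaces a nonempty selection of the weights of this sign by $0$. This can give the total $0$ if and only if $z\ne0$, and all positive weights precede all negative ones.
\end{proof}

Given $p^+$ and $p^-$, a Parikh automaton \emph{simulates} $\err$ by adding $np^+$ for a weight $n\ge0$ and $|n|p^-$ for a weight $n<0$. It thereby accumulates $ip^++jp^-$, where $i-j$ is the current partial sum.

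\subsection{Proof of Theorem~\ref{thm:univ}}

\begin{proof}
\ref{u1}.) By Lemma~\ref{lem:tame}, $C$ has an obstruction. Let $X=X_\le$ if $\alpha=\alpha'=1$, and $X=X_=$ otherwise. Given $\mach$ and a non-initial state $s$, we build two SPA with an additional letter $\$$, in which all states are accepting.

The first one only adds zero vectors, so all its positions are hits. It blocks exactly when it reads the first $\$$ and the preceding word is well-formed and ends with a transition to $s$.

The second one simulates $\err$, and additionally adds $b$ in its first transition. It can read $\$$ only in an accepting state of $\err$. It then adds $u$ and enters a sink, where it adds $r$ for every further letter. Consider a word $y\$w$ where $y$ contains no $\$$. If $\alpha=1$, then by~\eqref{eq:o1} the simulation never leaves $C$, and by~\eqref{eq:o2} the rest of the run stays in $C$ if and only if the total weight is in $X$. If $\alpha=0$, the run stays in $C$ if and only if all partial sums are nonnegative and the total is zero. In both cases, Lemma~\ref{lem:error} shows that $y\$w$ is accepted if and only if $y$ is a sequence of segments with an error.

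Hence, the union rejects exactly the words $y\$w$ where $y$ is the code of a computation ending in $s$. It is universal if and only if $s$ is unreachable.

\ref{u2}.) By Lemma~\ref{lem:embed}, some vectors $b,p^+,p^-$ embed a set $X\in\{X_=,X_{\neq},X_\le\}$. In particular, $C$ contains some vector $v$. Let $\mach$ be a machine with marked transitions. An infinite word fails to be the code of a recurring computation if and only if
\begin{enumerate}
\item[(a)] it contains only finitely many marked transitions, or
\item[(b)] it has a prefix that ends with a transition and is not well-formed, or
\item[(c)] it has a prefix in $(\la^*\lb^*\Theta)^*$ with an error.
\end{enumerate}
The automaton $\aut_\mach$ guesses the case. Its only accepting states are sinks whose loops add zero. For (a), it adds nothing until a guessed position, then adds $v$ and enters a sink that can read all letters except marked transitions. For (b), it adds nothing while checking the prefix, then adds $v$ and enters a sink that can read all letters. For (c), it simulates $\err$ up to an accepting state of $\err$, then adds $b$ and enters the latter sink. The resulting vector is in $C$ if and only if the total weight is in $X$.

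In each infinite run, either no position or almost every position is a hit. So, $(\aut_\mach,C)$ accepts the same language as an RPA, a BPA, and a CPA. It is universal if and only if $\mach$ has no recurring computation.

\ref{u3}.) Let $A\subseteq\N$ be in $\Pi^1_2$. By the normal form theorem~\cite{Rog}, there are trees $T^Y_e$, for $e\in\N$ and $Y\subseteq\N$, that are uniformly decidable from $e$ with oracle $Y$, such that $e\in A$ if and only if $T^Y_e$ has an infinite branch for every $Y$.

Given $e$, take a nondeterministic Turing machine that guesses and stores the bits of $Y$ as it needs them, and prints the encoding $w_{T^Y_e}$. Minsky's simulation~\cite{Min} proceeds step by step, so it preserves choices and outputs. It yields a two-counter machine $\mach_e$ in which some transitions print a letter. We mark these. The outputs of the recurring computations of $\mach_e$ are then exactly the words $w_{T^Y_e}$ with $Y\subseteq\N$.

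Let $\baut$ be as in Theorem~\ref{thm:expr}.\ref{e2}. Let $\baut_e$ read a marked transition as $\baut$ reads the printed letter, and keep its configuration on all other letters. It accepts the code of a recurring computation if and only if $\baut$ accepts the output. By Lemma~\ref{lem:embed}, $C$ is not recognizable, so the previous item provides a BPA $\aut_{\mach_e}$ accepting exactly the words that are not such codes. The union of $\aut_{\mach_e}$ and $\baut_e$ is universal if and only if $e\in A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
We use Minsky's encoding~\cite{Min} of two counters as the exponents of $2$ and $3$ in a number $n\ge1$. An update $(\delta_1,\delta_2)$ is implemented by multiplying $n$ by $\mu=7\cdot2^{\delta_1}3^{\delta_2}$, where the factor $7$ ensures $\mu>1$. Let $R_0,\dots,R_{21}$ be the following sets of pairs $(x,y)\in\N^2$, called \emph{tests}: $R_0=\N^2$, the empty set, $x<y$, $x=y$, and, for each of the nine multipliers, $y<\mu x$ and $y=\mu x$. We define
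\[
C^*=\{(x',y')\in\N^2\mid(\lfloor x'/22\rfloor,\lfloor y'/22\rfloor)\notin R_{(x'+y')\bmod 22}\}.
\]

A \emph{program} is a complete deterministic finite automaton in which every step adds a nonzero vector of $\N^2$ to a pair $(x,y)$, initially $(0,0)$, and names a test. The step \emph{fails} if the new pair is not in that test. A program is simulated by a complete deterministic Parikh automaton over $C^*$ with only accepting states. Its counters hold $(22x+\xi,22y+\eta)$, where $\xi,\eta\in\{0,\dots,21\}$ are stored in the state. A step that increases $x$ can set $\xi$ to any value without decreasing the first counter, and likewise for $y$ and $\eta$. So, every step can make $\xi+\eta$ congruent to the index of its test. The hits are then exactly the positions following failing steps; the initial position is not a hit, since $R_0=\N^2$.

Given a deterministic machine, our program works in rounds, reading the letters $0$ and $1$. It stores a machine state and $x\bmod 6$, which determine the transition that applies to the configuration encoded by $x$. If there is none at the start of a round, all further steps add $(1,0)$ and name the empty test. Otherwise, let $\mu$ be the multiplier of the transition. The round has two phases.
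\begin{itemize}
\item In the first phase, each step adds $(0,1)$. On $0$, it tests $y<\mu x$. On $1$, it tests $y=\mu x$ and ends the phase.
\item In the second phase, each step adds $(1,0)$. On $0$, it tests $x<y$. On $1$, it tests $x=y$, updates the machine state, and ends the round.
\end{itemize}
Staying in a phase forever causes infinitely many failures. From $(n,n)$, exactly one input completes the round without failure, and it leads to $(\mu n,\mu n)$. Hence, some infinite input avoids all failures from $(n,n)$ if and only if the machine does not halt from the encoded configuration.

For reachability, the program begins with one step that adds $(1,1)$ and names $R_0$, and then runs the rounds from the initial state. The resulting RPA is universal if and only if the machine halts.

For Büchi acceptance, we add the machine states to the alphabet. The program begins with steps that add $(1,1)$ and name the empty test, up to and including the first letter that is a machine state. It then runs the rounds from that state, treating further such letters as $0$. Every configuration can be set up this way. So, if the machine does not halt from some configuration, then some input causes only finitely many failures. Conversely, such an input leaves the initial part and completes infinitely many rounds. A round that starts after the last failure ends with $x=y\ge1$, and the machine does not halt from the configuration encoded at that point. Thus, the resulting BPA is universal if and only if the machine halts from all configurations. Both claims now follow from Proposition~\ref{prop:machines}.
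\end{proof}

\end{document}
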